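\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,latexsym,stmaryrd}
\newtheorem{theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\hW}{\widehat{\mathcal{W}}}
\newcommand{\hG}{\widehat{\mathcal{G}}}
\newcommand{\hA}{\widehat{\mathbf{A}}}
\newcommand{\hP}{\widehat{\mathbf{P}}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\Sig}{\boldsymbol{\Sigma}_{\boldsymbol{\varepsilon}}}
\newcommand{\tk}[1]{\llbracket #1\rrbracket}

\begin{document}
\title{\Large\bf A Short Proof of the Error Bound for Sparse Tucker Decomposition
with Graph Regularization in Vector Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
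\maketitle

\begin{abstract}
Xia, Ng and Zhang gave non-asymptotic estimation and prediction error bounds for a
vector autoregressive estimator with a sparse Tucker core and graph regularized
factors. In this paper, we give a short self-contained proof of both bounds. The
graph penalty is treated as a linear function of orthogonal projectors, which
removes one of their assumptions. The core is controlled by an elementary
perturbation inequality whose constant depends only on the relative singular value
gap. The original argument needs two conditions that its statement omits: the cores
are all-orthogonal, and the constant in the sample size depends on the lag order.
We make both explicit and show by counterexamples that the statement is false if
either is dropped.
\end{abstract}

\section{Introduction}

The vector autoregressive (VAR) model of order $p$ describes an $m$-dimensional time
series by
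\begin{equation}\label{var}
\m y_t=\m W_1\m y_{t-1}+\cdots+\m W_p\m y_{t-p}+\eps_t,\qquad 1\le t\le T.
\end{equation}
It has $m^2p$ coefficients, so some structure must be imposed when $m$ is large.
Negahban and Wainwright \cite{NW} analyzed low-rank transition matrices. Basu and
Michailidis \cite{BM} analyzed sparse ones, and showed how the spectral density
controls the deviation and restricted eigenvalue bounds needed for such analyses.

A second group of methods penalizes the factors of a decomposition, and therefore
needs perturbation bounds for them. Uematsu et al.\ \cite[Lemma 3]{SOFAR} bounded
singular vectors weighted by singular values under a relative gap condition. Wang et
al.\ \cite{Wang} stacked the transition matrices into a tensor and proved a related
bound for its higher-order singular value decomposition (HOSVD). Xia et al.\
\cite{XNZ} put an $\ell_1$ penalty on the core and graph Laplacian penalties on the
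factors, and their main result \cite[Theorem 1]{XNZ} bounds the estimation and
prediction errors. The only proof known to us is theirs, which has six lemmas. It
extracts curvature from the graph penalty under an assumption on the estimation
error, transfers this curvature from the factors to the tensor, and returns to the
factors through a Davis--Kahan theorem.

\subsection{Our Approach}

We keep the usual comparison of objective values and the concentration scheme of
\cite{BM}. The remaining argument consists of three observations.
\begin{itemize}
\item The graph penalty depends on a factor only through its projector, and does so
linearly. Two lines bound its variation, with no eigenvalue gap and no assumption on
the error.
\item The extra term in the denominator of the bound, for which the curvature is used
in \cite{XNZ}, follows at once from the box constraint on the core.
\item The core is sensitive only to singular vectors weighted by singular values.
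These are controlled by $2yz\le y^2+z^2$ and Mirsky's inequality.
\end{itemize}

Section \ref{model} states the theorem and compares it with the printed statement of
\cite{XNZ}, and Section \ref{concl} concludes. The whole proof is in Appendices A
and B. Appendices C and D contain counterexamples and extensions, which the proof
does not use.

\subsection{Preliminaries}

We write $\mathcal X_{(i)}$ for the mode-$i$ unfolding, $\circ$ for the outer
product, and $\tk{\G;\A_1,\A_2,\A_3}=\G\times_1\A_1\times_2\A_2\times_3\A_3$. The
symbols $\|\cdot\|_0,\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise, $\|\cdot\|$ is the
spectral norm, and $\sigma_j$ is the $j$-th largest singular value. A core is
\emph{all-orthogonal} if each of its unfoldings has orthogonal rows. With orthonormal
factors, this means that the decomposition is an HOSVD up to the order of columns.

Three classical facts are used.
\begin{itemize}
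\item[(F1)] If $\m v$ is a centered Gaussian vector with
$\operatorname{Cov}(\m v)\preceq\nu\m I$ and $\mathbb E\|\m v\|_2^2\le\nu n$, then
for $0<x\le n$,
\[
\mathbb P\Big[\big|\|\m v\|_2^2-\mathbb E\|\m v\|_2^2\big|>4\nu\sqrt{nx}\Big]\le2e^{-x}.
\]
Indeed, \cite[Lemma 1]{LM} gives this with threshold
$2\|\m w\|_2\sqrt x+2\|\m w\|_\infty x$, where $\m w$ lists the eigenvalues of
$\operatorname{Cov}(\m v)$, and $\|\m w\|_2^2\le\nu^2n$.
\item[(F2)] There is a set $\mathcal N$ of at most $9^k$ unit vectors in $\mathbb R^k$
such that $\|\m B\|\le2\max_{\m u\in\mathcal N}|\m u^\top\m B\m u|$ for all symmetric
$\m B$ \cite[Lemmas 5.2 and 5.4]{Ver}.
\item[(F3)] Matrices of equal size satisfy
$\sum_j(\sigma_j(\m B)-\sigma_j(\m B'))^2\le\|\m B-\m B'\|_F^2$ \cite{Mir}.
\end{itemize}

\section{Sparse Tucker Decomposition with Graph Regularization}\label{model}

Let $\W\in\mathbb R^{m\times m\times p}$, $m\ge2$, have frontal slices
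$\m W_1,\dots,\m W_p$, and put $\m x_t=(\m y_{t-1}^\top,\dots,\m y_{t-p}^\top)^\top$.
Then (\ref{var}) reads $\m y_t=\W_{(1)}\m x_t+\eps_t$. Suppose that
$\W=\tk{\G;\A_1,\A_2,\A_3}$ has Tucker rank $(r_1,r_2,r_3)$, with
$\A_i^\top\A_i=\m I_{r_i}$, and set $R=r_1r_2r_3$. Given Laplacians $\m L_i$ of
connected weighted graphs, the estimator $\hW=\tk{\hG;\hA_1,\hA_2,\hA_3}$ of
\cite{XNZ} minimizes
\begin{equation}\label{obj}
F=\frac1{2T}\sum_{t=1}^T\big\|\m y_t-\tk{\G';\A_1',\A_2',\A_3'}_{(1)}\m x_t\big\|_2^2
+\beta\|\G'\|_1+\sum_{i=1}^3\alpha_i\operatorname{tr}(\A_i'^{\top}\m L_i\A_i')
\end{equation}
subject to $\A_i'^{\top}\A_i'=\m I_{r_i}$, $\|\G'\|_\infty\le c$ and $\|\G'\|_0\le s$.

\subsection{Non-asymptotic Error Bound}

We use the first four of the five assumptions of \cite{XNZ}.

\begin{assumption}\label{a1}
The process is stationary and stable: $\m W(z)=\m I_m-\sum_{k=1}^p\m W_kz^k$ is
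invertible for $|z|\le1$.
\end{assumption}
\begin{assumption}\label{a2}
The $\eps_t$ are i.i.d.\ $N(\m 0,\Sig)$ with $\Sig\succ0$.
\end{assumption}
\begin{assumption}\label{a3}
The true core is feasible: $\|\G\|_0\le s\le R$ and $\|\G\|_\infty\le c$.
\end{assumption}
\begin{assumption}\label{a4}
For a constant $\rho\in(0,1]$, one has
$\sigma_{j-1}^2(\W_{(i)})-\sigma_j^2(\W_{(i)})\ge\rho\,\sigma_{j-1}^2(\W_{(i)})$
whenever $2\le j\le r_i$.
\end{assumption}

The proof in \cite{XNZ} also takes both decompositions to be HOSVDs, since it applies
\cite[Lemma 7]{XNZ} to them. We record this convention as
\begin{center}
(H)\qquad $\G$ and $\hG$ are all-orthogonal.
\end{center}

Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $\m W^H(z)\m W(z)$
over $|z|=1$. Define
\begin{gather*}
\varpi=\frac{\lambda_{\min}(\Sig)}{\mu_{\max}},\quad
M=\frac{\lambda_{\max}(\Sig)}{\mu_{\min}},\quad
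\varsigma=\frac{\varpi}{M},\quad
\vartheta=\lambda_{\max}(\Sig)\Big(1+\frac{\mu_{\max}}{\mu_{\min}}\Big),\quad
\kappa=\sqrt{\frac{\log(m^2p)}T},\\
l_i=\|\m L_i\|_F,\qquad
\eta_i=\big(3\sigma_1(\W_{(i)})+c\sqrt R\big)\Big(\sum_{j=1}^{r_i}\sigma_j^{-4}(\W_{(i)})\Big)^{1/2},
\end{gather*}
and let $\lambda_2(\m L_i)$ be the second smallest eigenvalue of $\m L_i$. Let
$\tilde s$ be any upper bound for $\|\hW-\W\|_0$. Let $\bar p\in\{1,\dots,mp\}$ be any
nonrandom upper bound for the number of nonzero entries in a row of
$\hW_{(1)}-\W_{(1)}$, and put
\[
\ell=\bar p\min\{\log(mp),\log(21emp/\bar p)\}.
\]
The values in \cite{XNZ} are particular such bounds, obtained by adding the support
sizes of the rank-one terms of $\W$ and $\hW$. Finally, set
\[
a=a_2=1,\qquad a_1=\bar c=2,\qquad b=1+\frac{24}\rho,\qquad a_4=\frac1{432p},
\qquad \hat a\ge0\ \text{arbitrary}.
\]

\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a4} and (H) hold, and let
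\[
T\ge\max\Big\{a_1\log(m^2p),\frac{8\ell}{a_4\varsigma^{2}}\Big\},\qquad
\alpha_i\ge\frac{6c^2\sqrt s\,\kappa}{\lambda_2(\m L_i)},\qquad
\beta\ge2\pi\vartheta a_2\kappa .
\]
Then, with probability at least $1-6\exp(-a\log(m^2p))-2e^{-\ell}$,
\begin{equation}\label{est}
\|\hW-\W\|_F\le D:=
\frac{4\beta(\sqrt{\tilde s}+b\sqrt s)+\hat a\kappa+\bar c\sum_{i=1}^3\alpha_il_i\eta_i}
{\varpi+2\kappa\sqrt s/R}
\end{equation}
and
\begin{equation}\label{pred}
\frac1T\sum_{t=1}^T\|\hW_{(1)}\m x_t-\W_{(1)}\m x_t\|_2^2\le
\frac{\lambda_{\max}(\Sig)}{\mu_{\min}}\,D^2 .
\end{equation}
\end{theorem}

\begin{remark}\label{comp}\normalfont
The two bounds, the probability and the conditions on $\alpha_i,\beta$ are those of
\cite[Theorem 1]{XNZ}, with the following gains.
\begin{itemize}
\item Assumption 5 of \cite{XNZ}, on the column sums of $\hA_i-\A_i$, is not needed.
Neither is the lower bound on $\alpha_i>0$, if one takes $\hat a=6c$.
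\item The constants $\hat a,\bar c$ are numerical, and $b$ depends only on $\rho$.
The original proof gives
\begin{equation}\label{old}
b=1+2^{3/2}\rho^{-1}\sigma_1(\W_{(1)})\textstyle\sum_i\eta_i,\qquad
\hat a=8\sqrt2\,bc,\qquad \bar c=2^{9/2}/\rho .
\end{equation}
This $b$ is at least $1+32/\rho$, because $\sigma_1(\W_{(i)})\ge\|\W\|_F/\sqrt{r_i}$
and $\eta_i\ge4r_i/\|\W\|_F$.
\item Optimality is used only to compare $F$ at the estimator and at the truth. So
(H) may also be imposed as a constraint, in the manner of \cite{Wang}.
\end{itemize}
\end{remark}

\begin{remark}\normalfont
Theorem \ref{main} corrects the printed statement of \cite{XNZ} in four places. Two
are slips. Stability is written there with $|z|=1$ in place of $|z|\le1$. The sample
size is printed with $\varsigma^2$, whereas the proof of \cite[Lemma 5]{XNZ} assumes
$\varsigma^{-2}$. The other two are substantive: (H) is used but not stated, and
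$a_4$ is called absolute. The argument for the latter applies
\cite[Proposition 2.4]{BM} to $\m x_t$ with the spectral density of $\m y_t$, although
that of $\m x_t$ is $p$ times as large in norm. The next result shows that no proof
can avoid these two points.
\end{remark}

\begin{Prop}\label{false}
Let $a,a_1,a_2$ be any absolute constants, and let $b,\hat a,\bar c$ be absolute or
given by (\ref{old}). Theorem \ref{main} becomes false if
\begin{itemize}
\item[(i)] all-orthogonality is required of $\G$ only, or
\item[(ii)] $a_4$ is replaced by an absolute constant.
\end{itemize}
\end{Prop}

There are nevertheless two natural cases in which (H) can be removed. The first
includes the cores of all the simulations in \cite{XNZ}.

\begin{Prop}\label{ext}
Theorem \ref{main} holds without (H) and without Assumption \ref{a4}
\begin{itemize}
\item[(i)] with $b=1$, if $\G$ is superdiagonal;
\item[(ii)] with $b=6\sqrt{R/s}$, if $c\ge\|\W\|_F$ and $\|\G'\|_0\le s$ is not
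imposed in the minimization.
\end{itemize}
\end{Prop}

\section{Concluding Remarks}\label{concl}

The error bounds of \cite{XNZ} follow from Gaussian concentration and from the fact
that each penalty can decrease by at most a multiple of $\|\hW-\W\|_F$. For the graph
penalty this always holds, while for the $\ell_1$ penalty it needs a condition such as
(H). We have shown that $a_4$ must depend on $p$, but we do not claim that the order
$1/p$ is optimal.

\section*{Appendix A. Auxiliary Lemmas}

Let $\m X$ and $\m E$ have rows $\m x_t^\top$ and $\eps_t^\top$, $1\le t\le T$. The
first lemma follows the method of \cite{BM}.

\begin{lemma}\label{conc}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $T,\beta$ be as in Theorem
\ref{main}. With probability at least $1-4/(m^2p)-2e^{-\ell}$, we have
$\|\m X^\top\m E\|_\infty\le T\beta$ and
\[
\tfrac23\varpi\le T^{-1}\|\m X\m u\|_2^2\le\tfrac43M
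\qquad\text{for all unit vectors $\m u$ with }\|\m u\|_0\le\bar p .
\]
\end{lemma}
\textbf{Proof.}
Up to the factor $1/(2\pi)$, the spectral density of $\m y_t$ is
$\m W(z)^{-1}\Sig\m W(z)^{-H}$, $|z|=1$, whose eigenvalues lie in $[\varpi,M]$. By
Parseval's identity,
\begin{equation}\label{spec}
\varpi\sum_t\|\m h_t\|_2^2\le\operatorname{Var}\Big(\sum_t\m h_t^\top\m y_t\Big)
\le M\sum_t\|\m h_t\|_2^2
\end{equation}
for every finite sequence $\m h_t\in\mathbb R^m$. Also $\mu_{\max}\ge1$, since
$\m W(z)$ averages to $\m I_m$ on the circle. Hence
$\vartheta\ge M+\lambda_{\max}(\Sig)$.

Let $\m v$ and $\m e$ be columns of $\m X$ and $\m E$. Then
$\operatorname{Cov}(\m v\pm\m e)\preceq2\vartheta\m I$, and
$\mathbb E\,\m v^\top\m e=0$ by stability. Apply (F1) with $n=T$ and $x=2\log(m^2p)$
to both terms of $4\m v^\top\m e=\|\m v+\m e\|_2^2-\|\m v-\m e\|_2^2$. This gives
$|\m v^\top\m e|\le4\sqrt2\,\vartheta\kappa T\le T\beta$, except with probability
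$4(m^2p)^{-2}$. There are $m^2p$ pairs of columns.

For a unit vector $\m u$ with blocks $\m u_1,\dots,\m u_p\in\mathbb R^m$,
(\ref{spec}) gives $T^{-1}\mathbb E\|\m X\m u\|_2^2\in[\varpi,M]$ and, by the triangle
inequality in $L^2$,
$\operatorname{Cov}(\m X\m u)\preceq M(\sum_k\|\m u_k\|_2)^2\m I\preceq pM\m I$. Apply
(F1) with $n=T/p$ and $x=6\ell$. Except with probability $2e^{-6\ell}$, the quantity
$T^{-1}\|\m X\m u\|_2^2$ is within $4M\sqrt{6p\ell/T}\le\varpi/6$ of its mean. The
sets in (F2), over all supports of size $\bar p$, have at most
$\binom{mp}{\bar p}9^{\bar p}\le e^{5\ell}$ points. So, except with probability
$2e^{-\ell}$, the deviation is at most $\varpi/3$ for all $\bar p$-sparse unit vectors.
\qed

\medskip
The other two lemmas are deterministic. Write
\[
\Delta=\hW-\W,\qquad d=\|\Delta\|_F,\qquad \m P_i=\A_i\A_i^\top,\qquad \hP_i=\hA_i\hA_i^\top .
\]

\begin{lemma}\label{proj}
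For $i=1,2,3$, one has $\|\hP_i-\m P_i\|_F\le\sqrt2\,d/\sigma_{r_i}(\W_{(i)})$.
\end{lemma}
\textbf{Proof.}
This is standard. We have $\|\hP_i-\m P_i\|_F^2=2\|(\m I-\hP_i)\A_i\|_F^2$ and
\begin{equation}\label{resid}
\sigma_{r_i}(\W_{(i)})\|(\m I-\hP_i)\A_i\|_F\le\|(\m I-\hP_i)\W_{(i)}\|_F
=\|(\m I-\hP_i)\Delta_{(i)}\|_F\le d .
\end{equation}
\qed

The next proof weights singular vectors as in \cite{SOFAR} and pairs left and right
residuals as in Wedin's argument \cite{Wed}. Unlike those of \cite[Lemma 3]{SOFAR}
and \cite[Lemma 7]{XNZ}, its constant involves neither the ranks nor the condition
numbers.

\begin{lemma}\label{core}
Under Assumptions \ref{a3}, \ref{a4} and (H), one has
$\|\G\|_1-\|\hG\|_1\le(1+24/\rho)\sqrt s\,d$.
\end{lemma}
\textbf{Proof.}
Permuting the columns of a factor or changing their signs, together with the slices of
the core, affects neither side. So we may assume that both decompositions are HOSVDs
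and that corresponding columns of $\A_i$ and $\hA_i$ have nonnegative inner products.
Replacing one factor at a time gives
\begin{equation}\label{tele}
\|\hG-\G\|_F=\|\hW-\tk{\G;\hA_1,\hA_2,\hA_3}\|_F
\le d+\sum_{i=1}^3\|(\hA_i-\A_i)\G_{(i)}\|_F .
\end{equation}

Fix $i$ and pad $\W_{(i)}$ and $\hW_{(i)}$ with zeros to square matrices. Take full
SVDs $\m U\m S\m V^\top$ and $\widehat{\m U}\widehat{\m S}\widehat{\m V}^\top$ in which
$\m U$ and $\widehat{\m U}$ begin with the (padded) columns of $\A_i$ and $\hA_i$, and
write $\m S=\operatorname{diag}(\sigma_j)$. By (F3), the matrix
$\m B=\widehat{\m U}\m S\widehat{\m V}^\top-\m U\m S\m V^\top$ has $\|\m B\|_F\le2d$.
The orthogonal matrices $\m Y=\m U^\top\widehat{\m U}$ and
$\m Z=\m V^\top\widehat{\m V}$ satisfy
\[
\m U^\top\m B\widehat{\m V}=\m Y\m S-\m S\m Z,\qquad
\m V^\top\m B^\top\widehat{\m U}=\m Z\m S-\m S\m Y .
\]
Adding the squared norms and using $2yz\le y^2+z^2$, we get
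\[
8d^2\ge\sum_{j,k}\big[(\sigma_j^2+\sigma_k^2)(Y_{jk}^2+Z_{jk}^2)-4\sigma_j\sigma_kY_{jk}Z_{jk}\big]
\ge\sum_{j,k}(\sigma_j-\sigma_k)^2Y_{jk}^2 .
\]
Assumption \ref{a4} gives $|\sigma_j-\sigma_k|\ge\rho\sigma_j/2$ for $j\le r_i$ and
$k\ne j$. For such $j$ we also have
$1-Y_{jj}\le1-Y_{jj}^2=\sum_{k\ne j}Y_{jk}^2$. The rows of $\G_{(i)}$ are orthogonal
with norms $\sigma_j$, so
\[
\|(\hA_i-\A_i)\G_{(i)}\|_F^2=2\sum_{j\le r_i}\sigma_j^2(1-Y_{jj})\le\frac{64d^2}{\rho^2}.
\]
Thus $\|\hG-\G\|_F\le(1+24/\rho)d$ by (\ref{tele}). Finally,
$\|\G\|_1-\|\hG\|_1\le\sqrt s\,\|\hG-\G\|_F$ by the Cauchy--Schwarz inequality on the
support of $\G$.
\qed

\section*{Appendix B. Proof of Theorem \ref{main}}

Let $Q=T^{-1}\|\m X\Delta_{(1)}^\top\|_F^2$ be the left side of (\ref{pred}), and put
$S=\sum_i\alpha_il_i/\sigma_{r_i}(\W_{(i)})$. The value of $F$ at the estimator minus
its value at the truth is
\begin{equation}\label{basic}
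\frac Q2-\frac1T\langle\m E^\top\m X,\Delta_{(1)}\rangle+\beta(\|\hG\|_1-\|\G\|_1)
+\sum_{i=1}^3\alpha_i\langle\m L_i,\hP_i-\m P_i\rangle ,
\end{equation}
and this is nonpositive. On the event of Lemma \ref{conc}, applied to each row of
$\Delta_{(1)}$, we have $\frac23\varpi d^2\le Q\le\frac43Md^2$. Since
$\|\Delta\|_1\le\sqrt{\tilde s}\,d$, Lemmas \ref{conc}--\ref{core} give
\begin{equation}\label{one}
\tfrac13\varpi d^2\le\tfrac12Q\le\big[\beta(\sqrt{\tilde s}+b\sqrt s)+\sqrt2\,S\big]d .
\end{equation}

The box constraint gives $d\le2c\sqrt R$. Moreover $S\ge6c\kappa$, because
$\alpha_1l_1\ge6c^2\sqrt s\,\kappa$ and $\sigma_{r_1}(\W_{(1)})\le c\sqrt s$. Hence
\begin{equation}\label{two}
(2\kappa\sqrt s/R)\,d\le4c\kappa\le\tfrac23S .
\end{equation}
Since $c\sqrt R\ge\sigma_1(\W_{(i)})$, we also have
$\eta_i\ge4/\sigma_{r_i}(\W_{(i)})$. We may assume $d>0$. Multiplying (\ref{one}) by
$3/d$ and adding (\ref{two}) yields
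\[
(\varpi+2\kappa\sqrt s/R)\,d\le3\beta(\sqrt{\tilde s}+b\sqrt s)+5S
\le\frac34\Big[4\beta(\sqrt{\tilde s}+b\sqrt s)+2\sum_{i=1}^3\alpha_il_i\eta_i\Big].
\]
Therefore $d\le\frac34D$ and $Q\le\frac43Md^2\le MD^2$, which proves (\ref{est}) and
(\ref{pred}). If $\hat a=6c$, the first inequality in (\ref{two}) suffices, as claimed
in Remark \ref{comp}.
\qed

\section*{Appendix C. Proof of Proposition \ref{false}}

In both examples $\beta=2\pi\vartheta a_2\kappa$ and $\tilde s\le2m^2p$, and the columns
of $\A_i$ are orthogonal to the all-ones vector $\m 1$. The column signs of $\hA_i$ are
free and can be chosen so that $\|\hA_i-\A_i\|_F^2\ge2$, while
$\|(\hA_i-\A_i)^\top\m 1\|_2^2/\|\m 1\|_2^2\le1$. So the examples also satisfy
Assumption 5 of \cite{XNZ}, in the quantitative form used in \cite[Lemma 3]{XNZ}.

\medskip\noindent
\textbf{Part (i).} Consider $2\times2\times2$ tensors
\begin{equation}\label{form}
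\mathcal H=\lambda\,\m u_1\circ\m u_2\circ\m u_3+\mu\,\m v_1\circ\m v_2\circ\m v_3,
\qquad\lambda,\mu>0,
\end{equation}
with unit vectors $\m u_i,\m v_i$, and put $\gamma_i=\m u_i^\top\m v_i$. We claim that
\emph{if all $\gamma_i\in(0,1)$ and $\|\mathcal H\|_0\le4$, then $\mathcal H$ is
all-orthogonal.}

Suppose that a fiber vanishes, say $\mathcal H_{:22}=\m 0$. Then
$(\m u_2)_2(\m u_3)_2=(\m v_2)_2(\m v_3)_2=0$. After exchanging the two terms and
reflecting coordinates if necessary, $\m u_2=\m v_3=(1,0)^\top$. The other three
mode-1 fibers are then nonzero multiples of $\m u_1$, $\m v_1$ and
$\lambda\gamma_3\m u_1+\mu\gamma_2\m v_1$. No two of these are parallel or orthogonal,
so at most one has a zero entry. This gives $\|\mathcal H\|_0\ge5$, a contradiction.
Hence every fiber has exactly one nonzero entry, which proves the claim.

Fix $m,p\ge3$ so large that the asserted probability is positive. Fix the graphs and
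factors $\A_i$ with two columns. Take $\Sig=\m I$, $c=1$, $s=4$ and the smallest
permitted $\alpha_i$, and let $T\to\infty$. Define $\G_\delta$ by (\ref{form}) with
$\lambda=\mu=\tau:=1/(4\sqrt p)$ and
\[
(\gamma_1,\gamma_2,\gamma_3)=\big(\delta,\tfrac7{25},\tfrac7{25}\big),\qquad
\m u_i,\m v_i=\Big(\sqrt{\tfrac{1+\gamma_i}2},\ \pm\sqrt{\tfrac{1-\gamma_i}2}\Big)^\top .
\]
The true core is $\G_\delta$ with $\delta=\kappa^{2/3}$. It is supported on
$111,122,212,221$, so it is all-orthogonal. Its squared mode-$i$ singular values are
$\tau^2(1\pm\gamma_i)(1\pm\gamma_j\gamma_k)$, with equal signs and
$\{i,j,k\}=\{1,2,3\}$. Also $\sum_k\|\m W_k\|\le\frac12$. Thus Assumptions
\ref{a1}--\ref{a4} hold uniformly, $\beta\asymp\kappa$, and $D=O(\kappa)$.

We have $\|\G_0\|_1=\frac{49}{25}\sqrt2\,\tau>2.77\tau$. In orthonormal coordinates with
$\m u_1=\m u_2=\m v_3=(1,0)^\top$, the same tensor $\G_0$ has four nonzero entries and
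$\ell_1$ norm $2(\frac7{25}+\frac{24}{25})\tau=2.48\tau$. This gives a feasible point
at distance $O(\delta)$ from $\W$ with the same projectors. At this point the
expression (\ref{basic}) is at most $O_p(\kappa^{4/3})-\tau\beta/4$.

Now suppose that $d\le D$. By Lemma \ref{proj}, each $\hA_i^\top\A_i$ is within
$O(\kappa)$ of an orthogonal matrix. So $\hG$ is within $O(\kappa)$ of $\G_\delta$ after
orthogonal changes of coordinates. Addition of two rank-one tensors is a local
diffeomorphism at the pair defining $\G_0$: in the product of the bases
$\{\m u_i,\m v_i\}$, the two tangent spaces are spanned by complementary sets of four
basis tensors. Hence $\hG$ has the form (\ref{form}) with inner products
$\gamma_i+O(\kappa)\in(0,1)$. By the claim it is all-orthogonal. Lemmas \ref{proj} and
\ref{core} then show that (\ref{basic}) is at least $-O_p(\kappa^2)$ at the estimator.
With probability tending to one this contradicts optimality, so
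$\mathbb P[d\le D]\to0$.

\medskip\noindent
\textbf{Part (ii).} Let $p\to\infty$, $q=(\log p)^{1/8}$, $T=\lceil pq^6\rceil$, $m=2$,
$\Sig=p\m I$, $c=2q^2$ and $\alpha_i=s=1$. Take
\[
\W=\tfrac12\,\m a\circ\m a\circ\m w,\qquad
\m a=(1,-1)^\top/\sqrt2,\qquad \m w=(1,-1,0,\dots,0)^\top/\sqrt2 .
\]
Let $\m L_i=\m I-\m 1\m 1^\top/\|\m 1\|_2^2$, with the edge Laplacian
$(p/q)\m w\m w^\top$ added for $i=3$. The ranks are one, so (H) and Assumption
\ref{a4} are automatic. We have $\varpi\asymp M\asymp\vartheta\asymp p$,
$\kappa\asymp q/\sqrt p$, $\eta_i=O(q^2)$ and $\log p\le\ell=O(p)$. For any absolute
$a_4$, all hypotheses therefore hold for large $p$. The assertion is then that
$d\le D=O(q)$, except with probability $O(p^{-\min(a,1)})$. From now on divide the data
by $\sqrt p$ and $F$ by $p$. The process becomes a fixed stable VAR(2), and the graph
penalty becomes $q^{-1}(\m w^\top\A_3')^2+O(1/p)$.

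We first construct an event on which the design is nearly singular. Fix a smooth
$\phi\ne0$ with compact support in $(0,1)$. Choose $C_p\asymp p^{-1/2}$ so that
$\m u=(C_p\phi(j/p))_{j=1}^p$ is a unit vector, and note that $\m u\perp\m w$ for large
$p$. For real $t$, put $\m z(t)=C_p\sum_k\phi((t-k)/p)\m y_k$. By (\ref{spec}), $\m z(t)$
and its sixth derivative have $L^2$ norms $O(1)$ and $O(p^{-6})$. Orthonormalize the
values of $\m z$ on the grid $(p/q)\mathbb Z\cap[0,T+p]$ to obtain a standard Gaussian
vector $\boldsymbol\xi$ of dimension $N=O(q^7)$. The event
$\Omega=\{\|\boldsymbol\xi\|_2\le q^{-6}\}$ has probability at least
$\exp(-O(q^7\log q))=p^{-o(1)}$.

All stochastic orders below are conditional on $\Omega$. Every vector linear in the
process splits as $\m v=\m v^\circ+\m B\boldsymbol\xi$, with $\m v^\circ$ independent of
$\boldsymbol\xi$. This has two consequences.
\begin{itemize}
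\item Conditioning does not increase $L^2$ norms of such vectors. By Taylor's formula,
$\m z(t)$ differs by $O(q^{-6})$ in $L^2$ from its Lagrange interpolant at six adjacent
grid points. The grid values are $O(q^{-6})$ on $\Omega$. So
$\m z(1),\dots,\m z(T)$ have root mean square $O_p(q^{-6})$.
\item If $\m v,\m v'\in\mathbb R^T$ have covariances of bounded norm, then
$\m v^\top\m v'$ differs from its unconditional mean by $O(\sqrt T+N)=O(\sqrt T)$ in
conditional $L^2$. So for $j=0,1,2$, the matrix $T^{-1}\sum_t\m x_t\eps_{t-j}^\top$ is
within $O_p(\sqrt{p/T})=O_p(q^{-3})$ of its unconditional mean in Frobenius norm.
\end{itemize}

Suppose that $d\le D$. Since (\ref{basic}) is nonpositive, $Q=O_p(1/q)$. The
Cauchy--Schwarz inequality gives $T^{-1}\sum_t\Delta_{(1)}\m x_t\eps_{t-j}^\top=o_p(1)$.
For $j=1,2$ these matrices equal $\Delta_1$ and $\Delta_1\m W_1+\Delta_2$ up to
$O_p(q^{-2})$, where $\Delta_k$ are the frontal slices of $\Delta$. Thus
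$\Delta_1,\Delta_2=o_p(1)$. Writing $\hW=\hA_1\circ\hA_2\circ\m g$, we obtain
$|\m w^\top\m g|\ge\frac12-o_p(1)$ and $\|\m g\|_2=O(q)$.

Replace $\m g$ by $\m g+q^2\m u$. Its norm lies in $[q^2/2,c]$, so the new point is
feasible. The fitted values move by $O_p(q^{-4})$ in root mean square, and the residuals
have root mean square $O_p(1)$. So the loss grows by $O_p(q^{-4})$, and the $\ell_1$
penalty grows by $O(\kappa q^2)$. The graph penalty falls by at least
\[
q^{-1}(\m w^\top\m g)^2\big(\|\m g\|_2^{-2}-4q^{-4}\big)-O(1/p),
\]
which is at least of order $q^{-3}$. This contradicts optimality with conditional
probability tending to one. Hence
$\mathbb P[d>D]\ge(1-o(1))\mathbb P[\Omega]=p^{-o(1)}$, which exceeds the asserted
failure probability.
\qed

\section*{Appendix D. Proof of Proposition \ref{ext}}

Only Lemma \ref{core} has to be replaced.

(i) Let $\mathcal J=\tk{\operatorname{sign}(\G);\A_1,\A_2,\A_3}$, the usual dual
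certificate for the nuclear norm. Then $\langle\mathcal J,\W\rangle=\|\G\|_1$. Since
$\|\mathcal J_{(1)}\|\le1$, expanding $\hW$ into rank-one terms gives
$\langle\mathcal J,\hW\rangle\le\|\hG\|_1$. Hence
$\|\G\|_1-\|\hG\|_1\le\|\mathcal J\|_F\,d\le\sqrt s\,d$.

(ii) Every decomposition of $\W$ with orthonormal factors of the given sizes is now
feasible, so any of them may be used in (\ref{basic}). By the polar decomposition,
choose one for which each $\m C_i=\A_i^\top\hA_i$ is symmetric positive semidefinite.
Then
\[
(\hA_i-\A_i)^\top(\hA_i-\A_i)=2(\m I-\m C_i)\preceq2(\m I-\m C_i^2)
=2\A_i^\top(\m I-\hP_i)\A_i .
\]
By (\ref{resid}), each summand in (\ref{tele}) is at most $\sqrt2\,d$. Hence the core of
this decomposition satisfies
$\|\G\|_1-\|\hG\|_1\le(1+3\sqrt2)\sqrt R\,d\le b\sqrt s\,d$.
\qed

\begin{thebibliography}{9}

\bibitem{BM}
S.~Basu and G.~Michailidis.
Regularized estimation in sparse high-dimensional time series models.
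{\em Ann. Statist.}, 43(4):1535--1567, 2015.

\bibitem{LM}
B.~Laurent and P.~Massart.
Adaptive estimation of a quadratic functional by model selection.
{\em Ann. Statist.}, 28(5):1302--1338, 2000.

\bibitem{Mir}
L.~Mirsky.
Symmetric gauge functions and unitarily invariant norms.
{\em Quart. J. Math.}, 11:50--59, 1960.

\bibitem{NW}
S.~Negahban and M.~J. Wainwright.
Estimation of (near) low-rank matrices with noise and high-dimensional scaling.
{\em Ann. Statist.}, 39(2):1069--1097, 2011.

\bibitem{SOFAR}
Y.~Uematsu, Y.~Fan, K.~Chen, J.~Lv, and W.~Lin.
SOFAR: Large-scale association network learning.
{\em IEEE Trans. Inform. Theory}, 65(8):4924--4939, 2019.

\bibitem{Ver}
R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices.
In {\em Compressed Sensing: Theory and Applications}, pages 210--268.
Cambridge University Press, 2012.

\bibitem{Wang}
D.~Wang, Y.~Zheng, H.~Lian, and G.~Li.
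High-dimensional vector autoregressive time series modeling via tensor decomposition.
{\em J. Amer. Statist. Assoc.}, 117(539):1338--1356, 2022.

\bibitem{Wed}
P.-\AA. Wedin.
Perturbation bounds in connection with singular value decomposition.
{\em BIT}, 12:99--111, 1972.

\bibitem{XNZ}
S.~Xia, M.~K. Ng, and X.~Zhang.
Sparse Tucker decomposition and graph regularization for high-dimensional time series
forecasting.
{\em arXiv:2601.00377}, 2026.

\end{thebibliography}
\end{document}
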